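# Lattices and Hardness in Fire Sale Games with Non-Even Sales

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fire sale, leveraged agents choose both how much to sell and which assets to sell. The second choice destroys the monotonicity of best responses on which the lattice theory of fire sale games rests. We show that one curvature index of the price impact function, $\kappa=pp''/(p')^2$, determines the structure and complexity of these games. We assume smooth price impact, trades at post-sale prices, and *regular* games, in which no position is so large that selling it can worsen its holder's capital shortfall. If $\kappa\le1$ everywhere, as for linear or exponential impact, equilibrium prices form a complete lattice, one equilibrium is best for all agents, and approximate equilibria admit an FPTAS for normalized portfolio values. For every fixed function with $1<\sup\kappa\le2$, equilibria exist, but finding one within a small constant error is PPAD-complete. For every fixed function with $\sup\kappa>2$, such as square-root impact, deciding existence is NP-hard. The algorithmic upper bounds assume that prices can be evaluated efficiently.

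## 1 Introduction

On September 28, 2022, the Bank of England began emergency purchases of long-dated government bonds. Leveraged funds had been selling these bonds to repair their balance sheets, and their sales lowered prices and forced further sales. An institution in this position has to decide which of its holdings to give up. Its decision determines which markets the distress reaches next.

Bertschinger, Hoefer, Krogmann, Lenzner, Schuldenzucker, and Wilhelmi [3] model such episodes as *fire sale games*, in which agents maximize their equity subject to a leverage cap. They concentrate on *even* sales, where an agent sells the same fraction of all her holdings. With post-sale prices, best responses are then monotonic and the equilibria form a complete lattice. In particular, there is a best equilibrium towards which a regulator can steer the market.

For *non-even* sales, where agents choose what to sell, they show that monotonicity fails even under linear price impact. They leave the existence and computation of equilibria open. We ask when the lattice survives this freedom of choice, and what happens when it does not.

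### 1.1 Related Work

Models of price-mediated contagion often prescribe a liquidation rule, as do Cont and Schaanning [9]. Banerjee and Feinstein [2] obtain greatest and least clearing prices whenever liquidations are monotonic in prices. Braouezec and Wagalath [6] study strategic sales of a single marketable asset.

Three works are closest to ours. Feinstein [12] and Feinstein and El-Masri [13] let firms choose among several assets and prove existence under a quasi-concavity assumption. Feinstein also states a result on extremal prices under an additional strict concavity condition. In both models, a firm evaluates its constraint at prices that it takes as given, whereas in a fire sale game she accounts for her own impact on it. Braouezec and Kiani [5] use Tarski's theorem to prove existence with many assets when markets are sufficiently competitive. To our knowledge, neither the exact range of the lattice property nor the complexity of equilibria has been determined in any of these models.

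In debt networks, monotonic payments allow efficient clearing algorithms [4], while credit default swaps make clearing PPAD-complete [19]. Chen, Paparas, and Yannakakis [8] derive PPAD-hardness of market equilibrium from any single non-monotone market, and our lower bounds are in the same spirit. Hajiaghayi and Mahdavi [15] find complexity thresholds for network Cournot games.

We also borrow from oligopoly theory. Writing a player's action as a function of the aggregate is the backward-reply technique (see [17]). Log-concavity is a familiar condition there [1], as is convexity of the reciprocal of demand [7]. Our algorithm resembles the adjustment process of Kelso and Crawford [16].

### 1.2 Our Contribution

Let $p:[0,1]\to[0,1]$ give the price of an asset as a function of the unsold amount. Assume that $p$ is twice continuously differentiable with $p'>0$ on $(0,1)$, and let

$$\kappa^*=\sup_{0<Z<1}\frac{p(Z)\,p''(Z)}{p'(Z)^2}.$$

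Thus $\kappa^*\le1$ means that $p$ is log-concave, and $\kappa^*\le2$ means that $1/p$ is convex.

Let $\mathcal G(p)$ be the class of regular games with non-even sales and post-sale prices in which every price function is a positive multiple of $p$ and unsold amounts stay in $(0,1)$. Regularity (Definition 1) says that each single position, at the marginal rate of impact, moves its price by a fraction less than $1/\lambda$, where $\lambda$ is the leverage cap. It does not bound the combined impact of many agents.

**Theorem 1.** *Fix $p$ as above.*

1. *If $\kappa^*\le1$, the equilibria of every game in $\mathcal G(p)$, ordered by prices, form a non-empty complete lattice. There is an FPTAS for computing an approximate equilibrium.*
2. *If $1<\kappa^*\le2$, every game in $\mathcal G(p)$ has an equilibrium, but some have no best one. For some constant $\varepsilon>0$, computing an $\varepsilon$-approximate equilibrium is PPAD-complete.*
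3. *If $\kappa^*>2$, then for some constant $\varepsilon>0$ it is NP-hard to distinguish games in $\mathcal G(p)$ that have an equilibrium from those that have no $\varepsilon$-approximate equilibrium.*

*The FPTAS and membership in PPAD use the conventions of Section 2.3: prices can be evaluated efficiently, a numerical bound is given in binary, and portfolio values are at most 1.*

All three cases contain standard functions. Below, $s=1-Z$ is the amount sold.

| Price | Curvature | Case |
|---|---|---|
| linear, $1-\beta s$ | $0$ | 1 |
| power, $Z^a$ | $1-1/a$ | 1 |
| exponential, $e^{-\beta s}$ | $1$ | 1 |
| $(1+\beta s)^{-a}$ with $a\ge1$ | $1+1/a$ | 2 |
| square root, $1-\beta\sqrt s$ | $1/(\beta\sqrt s)-1$ | 3 |

The main idea is to describe each agent by one number, a threshold derived from the multiplier of her leverage constraint. Under log-concave impact, the game is monotonic in these thresholds, although it is not monotonic in sales. Without log-concavity, an agent can be drawn towards an asset that others are selling. She then sells less of a second asset, whose price rises. We use this effect to simulate negation.

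The positive results allow different price functions for different assets. The same boundary $\kappa^*=1$ also decides whether a bailout can backfire (Corollary 2). For log-concave games that are not regular, a best equilibrium still exists whenever some equilibrium leaves no agent illiquid (Theorem 3).

## 2 Preliminaries

### 2.1 The Model

We use the non-even sales model of [3] with post-sale prices ($\alpha=1$ in their notation). There are $n$ agents and $m$ assets. Agent $i$ has illiquid assets $a_i^I>0$ and liabilities $l_i$, and she holds $x_{ij}\ge0$ units of asset $j$. Every agent holds some asset, and every asset is held by some agent. A strategy is a vector $z_i$ of amounts *kept*, with $0\le z_{ij}\le x_{ij}$. We ignore coordinates with $x_{ij}=0$.

A further amount $b_j\ge0$ is held by passive investors, where $b_j+\sum_ix_{ij}\le1$. The *level* of asset $j$ is

$$Z_j=b_j+\sum_iz_{ij}\ \in\ I_j:=\Big[b_j,\ b_j+\sum_ix_{ij}\Big].$$

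This is only a shorthand within the model of [3]. The amount $b_j$ can be given to a debt-free agent, who never sells. The rest of the unit supply can be given to an insolvent agent, who always sells.

The price $p_j$ is non-negative and twice continuously differentiable on $I_j$, with $p_j'>0$. Its values outside $I_j$ play no role. We put $I=\prod_jI_j$ and

$$h_j=\frac{p_j}{p_j'},\qquad \kappa_j=\frac{p_jp_j''}{(p_j')^2}=1-h_j'.$$

We say that a game has $\kappa\le c$ if $\kappa_j\le c$ on $I_j$ for all $j$. Comparing levels is equivalent to comparing prices.

The portfolio value, equity, and risky assets of agent $i$ are

$$V_i=\sum_jx_{ij}p_j(Z_j),\qquad e_i=a_i^I-l_i+V_i,\qquad a_i=a_i^I+\sum_jz_{ij}p_j(Z_j).$$

Given the leverage cap $\lambda>1$, a strategy is *compliant* if $a_i\le\lambda e_i$. This is equivalent to

$$g_i:=\sum_j(\lambda x_{ij}-z_{ij})\,p_j(Z_j)\ \ge\ c_i:=\lambda l_i-(\lambda-1)a_i^I .$$

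We call $g_i-c_i=\lambda e_i-a_i$ the *slack*. The utility of agent $i$ is $e_i$ if she is compliant or plays $z_i=0$, and $-\infty$ otherwise. Equilibria are pure Nash equilibria.

An agent is *liquid* if she has a compliant strategy against $z_{-i}$, and *illiquid* otherwise. An illiquid agent's best response is $0$. Since $V_i$ is strictly increasing in $z_i$, the best responses of a liquid agent are the compliant strategies that maximize $V_i$. They exist by compactness.

**Definition 1.** A game is *regular* if $\lambda x_{ij}<h_j(Z_j)$ for all $i$, $j$, and $Z_j\in I_j$. ◁

In a regular game, prices are positive and

$$\frac{\partial g_i}{\partial z_{ij}}=p_j'(Z_j)\big(\lambda x_{ij}-z_{ij}-h_j(Z_j)\big)<0. \tag{1}$$

So selling always increases the slack, and an agent is liquid exactly if $z_i=0$ is compliant.

### 2.2 Basic Properties

Fix $\Theta>\lambda$ such that $\Theta x_{ij}\ge x_{ij}+h_j$ on $I_j$ whenever $x_{ij}>0$. For a *threshold* $t\ge0$ and $Z\in I$, define

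$$\zeta_{ij}(t,Z)=\min\big\{x_{ij},\max\{0,\ tx_{ij}-h_j(Z_j)\}\big\},$$

$$G_i(t,Z)=\sum_j\big(\lambda x_{ij}-\zeta_{ij}(t,Z)\big)\,p_j(Z_j).$$

We have $\zeta_i(0,Z)=0$ and $\zeta_i(\Theta,Z)=x_i$. In a regular game, also $\zeta_i(\lambda,Z)=0$.

**Lemma 1.** *Let $z$ be a profile with levels $Z$. Consider the following condition on agent $i$:*

$(\ast)$ *$z_i=\zeta_i(t,Z)$ for some $t\in[\lambda,\Theta]$, and $g_i(z)\ge c_i$, with equality unless $z_i=x_i$.*

*(a) If $i$ is liquid and plays a best response, then $(\ast)$ holds.*

*(b) If the game has $\kappa\le1$, or is regular with $\kappa\le2$, then $(\ast)$ implies that $z_i$ is a best response.*

*Proof.* Let $L^t=g_i+(t-\lambda)V_i$. Then

$$\frac{\partial L^t}{\partial z_{ij}}=p_j'(Z_j)\big(tx_{ij}-z_{ij}-h_j(Z_j)\big). \tag{2}$$

Hence $z_i=\zeta_i(t,Z)$ is exactly the first-order condition for maximizing $L^t$ over the box $[0,x_i]$.

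(a) If $z_i=x_i$, take $t=\Theta$. Otherwise the constraint is tight, because the agent could else keep more. By the Fritz John conditions, $z_i$ satisfies the first-order condition over the box for $\mu_0V_i+\mu_1g_i$, where $\mu_0,\mu_1\ge0$ are not both zero. The partial derivatives of $V_i$ are positive and $z_i\ne x_i$, so $\mu_1>0$. Take $t=\lambda+\mu_0/\mu_1$. Since $z_i\neq x_i$, we have $t<\Theta$.

(b) The case $z_i=x_i$ is clear, so assume $g_i(z)=c_i$. The bracket in (2) has derivative $\kappa_j-2\le0$ in $z_{ij}$. As $L^t$ is separable, $z_i$ maximizes it globally. If $t>\lambda$, every compliant $z_i'$ satisfies

$$(t-\lambda)\big(V_i(z_i',z_{-i})-V_i(z)\big)\le g_i(z)-g_i(z_i',z_{-i})\le0.$$

If $t=\lambda$, then $z_i$ maximizes $g_i$. The maximizer is unique, either because the bracket is strictly decreasing or by (1). So $z_i$ is the only compliant strategy. ∎

Define the *index* of a position as $\theta_{ij}=(z_{ij}+h_j(Z_j))/x_{ij}$. Agents sell positions with a high index first.

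**Corollary 1.** *If $z_i$ is a best response and $\theta_{ij}>\theta_{ij'}$, then $z_{ij}=0$ or $z_{ij'}=x_{ij'}$.*

*Proof.* This is trivial for an illiquid agent. For a liquid agent, take $t$ from $(\ast)$. Then $z_{ij}>0$ implies $\theta_{ij}\le t$, and $z_{ij'}<x_{ij'}$ implies $\theta_{ij'}\ge t$. ∎

### 2.3 Approximate Equilibria

We use the notion of [3], applied asset by asset.

**Definition 2.** A profile is an *$\varepsilon$-approximate equilibrium* if the following hold for each agent $i$.

1. If $i$ is liquid, no compliant strategy raises her equity by more than $\varepsilon$.
2. If $i$ is liquid, then $a_i\le(\lambda+\varepsilon)e_i$.
3. If $i$ is illiquid, then $z_{ij}\le\varepsilon x_{ij}$ for all $j$. ◁

For computational statements we use three conventions.

- The unit of money is such that $V_i\le1$ for all agents and profiles.
- The data are rational, and $p_j$ and $p_j'$ can be evaluated in time polynomial in the input length and the number of bits requested.
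- The input contains an integer $K\ge2$ in binary. It bounds $n$, $m$, $\lambda$, all $1/a_i^I$, and all $1/x_{ij}$. On $I_j$ it bounds $p_j$, $1/p_j$, $p_j'$, $1/p_j'$, and $|h_j'|$, and it satisfies $(\lambda+1/K)x_{ij}\le h_j$.

Every regular game has such a $K$, and we may take $\Theta=K^3+1$. For linear prices, $K$ can be computed from the data in polynomial time. We write $O^*(\eta)$ for a quantity bounded by $K^{O(1)}\eta$.

## 3 Equilibrium Existence and Lattice Structure

### 3.1 Log-Concave Price Impact

Throughout this subsection $\kappa\le1$, so each $h_j$ is non-decreasing. We define one map from thresholds to levels and one from levels to thresholds.

For $t\in[0,\Theta]^n$, let $C(t)\in I$ be the solution of

$$Z_j=b_j+\sum_i\zeta_{ij}(t_i,Z)\qquad\text{for all }j. \tag{3}$$

For $Z\in I$, let $T_i(Z)$ be the largest $t\in[\lambda,\Theta]$ with $G_i(t,Z)\ge c_i$, and let $T_i(Z)=0$ if there is none. Put $\Gamma=C\circ T$.

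**Lemma 2.** *The map $C$ is well defined, and $G_i(t,Z)$ is non-increasing in $t$ and non-decreasing in $Z$. The maps $C$, $T$, and $\Gamma$ are monotonic.*

*Proof.* The right-hand side of (3) depends on $Z$ only through $Z_j$. It is continuous and non-increasing in $Z_j$, with values in $I_j$. So (3) has a unique solution. The right-hand side is non-decreasing in $t$, and hence so is the solution.

Each summand of $G_i$ is a product of the non-negative factors $\lambda x_{ij}-\zeta_{ij}(t,Z)$ and $p_j(Z_j)$. Both are non-decreasing in $Z_j$, and the first is non-increasing in $t$. The claims on $G_i$, $T$, and $\Gamma$ follow. ∎

The next lemma relates the fixed points of $\Gamma$ to equilibria.

**Lemma 3.** *For $Z\in I$, let $z(Z)$ be the profile with $z_i(Z)=\zeta_i(T_i(Z),Z)$.*

*(a) If $z$ is an equilibrium with levels $Z$, then $Z\le\Gamma(Z)$. In a regular game, $z=z(Z)$ and $Z=\Gamma(Z)$.*

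*(b) If $Z=\Gamma(Z)$, then $z(Z)$ has levels $Z$, and every agent with $T_i(Z)>0$ plays a compliant best response. In a regular game, $z(Z)$ is an equilibrium.*

*Proof.* (a) For a liquid agent, take $t_i$ from Lemma 1(a). For an illiquid agent, put $t_i=0$. Then $t\le T(Z)$ and $Z=C(t)\le\Gamma(Z)$.

Now let the game be regular. An illiquid agent has $G_i(\lambda,Z)=g_i(z)<c_i$, so $T_i(Z)=0$ and $z_i(Z)=z_i$. A liquid agent has $z_i(Z)\ge z_i$, with equality if $z_i=x_i$. If $z_i\ne x_i$, then $G_i(t_i,Z)=c_i\le G_i(T_i(Z),Z)$. Since prices are positive, this again forces $z_i(Z)=z_i$. Thus $z=z(Z)$, and $Z$ solves (3) for the thresholds $T(Z)$.

(b) The first claim is (3). If $T_i(Z)=\Theta$, the agent keeps everything and is compliant. If $\lambda\le T_i(Z)<\Theta$, then $G_i(T_i(Z),Z)=c_i$ by continuity. In both cases Lemma 1(b) applies. If the game is regular and $T_i(Z)=0$, the agent plays $0=\zeta_i(\lambda,Z)$ and is not compliant. By (1) she is illiquid, so $0$ is her best response. ∎

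**Theorem 2.** *Consider a regular game with $\kappa\le1$.*

1. *An equilibrium is determined by its levels. The equilibria, ordered by levels, form a non-empty complete lattice.*
2. *The maximal equilibrium maximizes the utility of every agent among all equilibria. Reducing any liabilities weakly raises all prices and utilities in the maximal equilibrium.*
3. *Starting from the levels at which nothing is sold, the iterates of $\Gamma$ decrease to the levels of the maximal equilibrium.*

*Proof.* Tarski's theorem [20] states that the fixed points of a monotonic self-map of a complete lattice form a non-empty complete lattice. The greatest fixed point $\bar Z$ is also the greatest $Z$ with $Z\le\Gamma(Z)$. Part 1 now follows from Lemmas 2 and 3.

In equilibrium, utility equals equity, which is non-decreasing in the levels. Reducing liabilities lowers $c_i$. This weakly raises $T$, and hence $\Gamma$ and $\bar Z$. Part 2 follows.

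By monotonicity, the iterates $Z^\nu$ decrease to some $Z\ge\bar Z$, and $T(Z^\nu)$ decreases to some $t\ge T(Z)$. Taking limits in (3) gives $Z=C(t)$. By continuity of $G_i$, each $t_i$ is either $0$ or lies in $[\lambda,\Theta]$ with $G_i(t_i,Z)\ge c_i$. Hence $t=T(Z)$. So $Z$ is a fixed point, and $Z=\bar Z$. ∎

The order on prices is essential: an agent may sell more of a particular asset when overall conditions improve, as shown in [3].

The existence of a best equilibrium extends beyond regular games in the following form. It covers the linear price impact $p_j(Z_j)=p_j^0Z_j$ of [3] with arbitrary holdings.

**Theorem 3.** *Consider any game with $\kappa\le1$. If it has an equilibrium in which all agents are liquid, then it has such an equilibrium that maximizes every price and every utility among all equilibria.*

*Proof.* By Lemma 3(a), the greatest fixed point $\bar Z$ of $\Gamma$ dominates the levels of every equilibrium. Let $Z$ be the levels of the given equilibrium. Lemmas 1(a) and 2 give $T_i(\bar Z)\ge T_i(Z)\ge\lambda$ for all $i$. By Lemma 3(b), $z(\bar Z)$ is an equilibrium in which all agents are liquid. ∎

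Regularity cannot simply be omitted from Theorem 2.

**Example 1.** Let $\lambda=2$, $p_1=Z_1$, $p_2=10Z_2$, and $b=(0,0.4)$. Let $x_1=(0.8,0)$ and $x_2=(0.2,0.2)$, and choose liabilities such that $c_1=0.8$ and $c_2=1.52$. Then

$$g_1=(1.6-z_{11})(z_{11}+z_{21}),\qquad g_2=(0.4-z_{21})(z_{11}+z_{21})+10(0.16-z_{22}^2).$$

Agent 2 is always liquid. Suppose that $z$ is an equilibrium.

If Agent 1 is illiquid, then $z_{11}=0$, and $(\ast)$ gives $z_{21}=0.2$. But then keeping everything is compliant for Agent 1, a contradiction.

If Agent 1 is liquid, then $g_1\ge0.8$ requires $z_{11}\ge0.6$ and $z_{21}\ge0.18$. So $\theta_{21}\ge4.8>4\ge\theta_{22}$, and Corollary 1 gives $z_{22}=0.2$. Then $g_2\le1.42<c_2$, again a contradiction. Hence the game has no equilibrium. ◁

### 3.2 Existence beyond Log-Concavity

For larger curvature we replace monotonicity by continuity. In a regular game, let $r_i(Z)=\zeta_i(t,Z)$, where $t\in[\lambda,\Theta]$ brings $G_i(t,Z)$ as close as possible to $c_i$. Writing $V_i(Z)=\sum_jx_{ij}p_j(Z_j)$, this means

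$$\sum_jp_j(Z_j)\,r_{ij}(Z)=\min\big\{V_i(Z),\max\{0,\lambda V_i(Z)-c_i\}\big\}. \tag{4}$$

The vector $r_i(Z)$ is unique, because $\zeta_i$ is monotonic in $t$ and prices are positive. Let $F(Z)=b+\sum_ir_i(Z)$.

**Theorem 4.** *In a regular game with $\kappa\le2$, the map $F:I\to I$ is $K^{O(1)}$-Lipschitz, and $r(Z)$ is an equilibrium for each fixed point $Z$. In particular, an equilibrium exists.*

*Proof.* Let $\|Z-Z'\|_\infty=D$, and fix an agent $i$. By symmetry, assume that her thresholds at $Z$ and $Z'$ satisfy $t\le t'$. Then each difference $r_{ij}(Z')-r_{ij}(Z)$ is at least $-KD$. By (4), the sum of these differences with weights $p_j(Z_j)\in[1/K,K]$ is $O^*(D)$. So each difference is $O^*(D)$ in absolute value.

By Brouwer's theorem, $F$ has a fixed point $Z$. The profile $r(Z)$ has levels $Z$. Each agent either satisfies $(\ast)$ or plays $0$ and is not compliant. She plays a best response by Lemma 1(b) in the first case and by (1) in the second. ∎

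## 4 Computing Equilibria

Both upper bounds rest on an approximate version of Lemma 1.

**Lemma 4.** *Consider a regular game with $\kappa\le2$ and $\varepsilon\in(0,1)$. Let $Z\in I$, $t_i\in[\lambda+1/K,\Theta]$, and $z_i=\zeta_i(t_i,Z)$. Suppose that the levels of $z$ are within $\eta$ of $Z$, and that every agent satisfies both of the following.*

*(i) $z_i=0$ or $G_i(t_i,Z)\ge c_i-\eta$.*

*(ii) $z_i=x_i$ or $G_i(t_i,Z)\le c_i+\eta+(t_i-\lambda)\varepsilon/2$.*

*If $\eta\le\varepsilon K^{-d}$ for a suitable absolute constant $d$, then every profile $\tilde z$ with $\|\tilde z-z\|_\infty\le\eta$ is an $\varepsilon$-approximate equilibrium.*

*Proof.* Fix $i$, and evaluate all her strategies against $\tilde z_{-i}$. The levels under $z_i$ are within $O^*(\eta)$ of $Z$, so $g_i(z_i)$ is within $O^*(\eta)$ of $G_i(t_i,Z)$. Replacing $z_i$ by $\tilde z_i$ changes $g_i$ and $V_i$ by $O^*(\eta)$. We check the three conditions of Definition 2.

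*Condition 1.* This is clear if $z_i=x_i$, so assume otherwise. If $z_{ij}<x_{ij}$, the bracket in (2) is at most $O^*(\eta)$ at $z_{ij}$. It is non-increasing, so the bound also holds at all larger values. Symmetrically, if $z_{ij}>0$, the bracket is at least $-O^*(\eta)$ at all smaller values. Hence $z_i$ maximizes $L^{t_i}$ up to $O^*(\eta)$. For compliant $z_i'$, (ii) gives

$$(t_i-\lambda)\big(V_i(z_i')-V_i(z_i)\big)\le g_i(z_i)-c_i+O^*(\eta)\le(t_i-\lambda)\varepsilon/2+O^*(\eta).$$

Now divide by $t_i-\lambda\ge1/K$.

*Condition 2.* A liquid agent has slack at least $-O^*(\eta)$. This follows from (i) if $z_i\ne0$, and from regularity if $z_i=0$. Since $a_i\ge1/K$, we get $e_i\ge1/(2K^2)$ and $a_i/e_i\le\lambda+O^*(\eta)$.

*Condition 3.* Suppose that $i$ is illiquid and $z_i\ne0$. By (i), $g_i(0)-g_i(z_i)\le O^*(\eta)$. The derivatives in (1) are at most $-K^{-3}$. So $\tilde z_{ij}/x_{ij}=O^*(\eta)$ for all $j$. ∎

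For log-concave impact, it suffices to lower thresholds one at a time.

**Theorem 5.** *Under the conventions of Section 2.3, an $\varepsilon$-approximate equilibrium of a regular game with $\kappa\le1$ can be computed in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Let $\eta=\varepsilon K^{-d}$. Start with $t_i=\Theta$ for all $i$, and repeat the following steps.

1. Compute each $G_i(t_i,C(t))$ up to error $\eta$.
2. Look for an agent with $t_i>\lambda+1/K$ whose computed value is below $c_i$. If there is none, stop.
3. For this agent, replace $t_i-\lambda$ by $\max\{1/K,\ (t_i-\lambda)/(1+\varepsilon/2)\}$.

There are $O(n\varepsilon^{-1}\log K)$ rounds. The difference of the two sides of (3) has slope at least 1 in $Z_j$. So bisection approximates $C(t)$ to the required accuracy in polynomial time.

Let $t$ be the final thresholds, and let $Z=C(t)$. We verify the hypotheses of Lemma 4. The profile $z_i=\zeta_i(t_i,Z)$ has levels $Z$. Hypothesis (i) follows from the stopping rule, because $\zeta_i(\lambda+1/K,Z)=0$.

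An agent whose threshold was never lowered has $z_i=x_i$. For any other agent, let $t_i'$ and $Z'$ be her threshold and the levels just before her last update. Lemma 2 gives $Z\le Z'$ and

$$G_i(t_i',Z)\le G_i(t_i',Z')<c_i+\eta.$$

Moreover,

$$G_i(t_i,Z)-G_i(t_i',Z)\le(t_i'-t_i)V_i(Z)\le(t_i-\lambda)\varepsilon/2.$$

This proves (ii). We output a rational profile within $\eta$ of $z$. ∎

**Proposition 1.** *Under the conventions of Section 2.3, computing an $\varepsilon$-approximate equilibrium of a regular game with $\kappa\le2$ is in PPAD.*

*Proof.* Consider a self-map of a box that can be evaluated to any precision in polynomial time and has a Lipschitz constant of polynomial bit length. Finding a point that it moves by at most $\eta$ is in PPAD [11, 18].

This applies to $F$, by Theorem 4 and because $r_i(Z)$ can be approximated by bisection on $t$ in (4). At such a point $Z$, the thresholds defining $r(Z)$ can be chosen in $[\lambda+1/K,\Theta]$. They satisfy (i) and (ii) by definition, so Lemma 4 applies. ∎

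## 5 Hardness beyond Log-Concavity

Fix a function $p$ with $\kappa^*>1$. We simulate circuits with feedback by games in $\mathcal G(p)$, using $p$ only near one point.

A *circuit* consists of nodes and gates. Each node is the output of exactly one gate and an input of other gates. An assignment of values in $\{0,1,\bot\}$ is a *solution* if it obeys the following rules.

- A NOR gate has at most two inputs and one output. The output is 1 if all inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

We use two known results.

**Fact 1** (Deligkas, Fearnley, Hollender, and Melissourgos [10, Corollary 2.3]). Finding a solution is PPAD-complete, even if each node is an input of exactly one gate. Their NOT gate is a NOR gate with one input.

**Fact 2** (Fraenkel [14]). It is NP-complete to decide whether a digraph with in- and out-degrees at most 2 has a *kernel*, that is, an independent set into which every other vertex has an arc.

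A vertex belongs to a kernel exactly if none of its out-neighbors does. So Fact 2 says that it is NP-hard to decide whether a circuit of NOR gates has a $\{0,1\}$-valued solution, even if each node is an input of at most two gates.

### 5.1 Small Positions

Choose a rational $Z^*\in(0,1)$ at which the curvature $k$ exceeds 1. If $\kappa^*>2$, choose it with $k>2$. Let $h=p/p'$, $H=h(Z^*)$, and $P=p(Z^*)$. Fix rationals

$$0<\rho\le\tfrac1{10}\quad\text{with}\quad|k-2|\,\rho\le\tfrac{k-1}{100},\qquad\gamma=\tfrac{\rho}{20},\qquad U=1-3\gamma.$$

Let $\delta>0$ be a small rational, and let $\lambda=1/\delta$. Each asset has price $w_jp$ and at most three holders. Its weight is $w_j=1$ unless stated otherwise. We set $b_j=Z^*-\sum_ix_{ij}$.

An agent is specified by *sizes* $u_{ij}\le1-\gamma$ and a number $d_i$. With one exception given below, we put

$$x_{ij}=\delta Hu_{ij},\qquad c_i=(\lambda-1)P\sum_jw_jx_{ij}+\delta HPd_i.$$

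We round the holdings, and then $c_i$, to rationals with error at most $\delta^3$. We realize $c_i$ by $a_i^I=1$ and $l_i=(c_i+\lambda-1)/\lambda$.

There will be finitely many types of agents. So all $o(1)$ terms below, taken as $\delta\to0$, are uniform over circuits and profiles.

Measure sales by $s_{ij}=(x_{ij}-z_{ij})/(\delta H)$, and let $S_j=\sum_is_{ij}\le3$. When an agent $i$ is fixed, $W_j=S_j-s_{ij}$ denotes the sales of the others. Selling a whole position means $s_{ij}=u_{ij}+o(1)$. Since $Z_j=Z^*-\delta HS_j$, Taylor expansion gives

$$p(Z_j)=P\big(1-\delta S_j+o(\delta)\big),\qquad h(Z_j)=H\big(1+\delta(k-1)S_j+o(\delta)\big). \tag{5}$$

For small $\delta$, the game is regular on the whole range $0\le S_j\le3$, because $\lambda x_{ij}=Hu_{ij}+o(1)$. Also $b_j>0$, $l_i>0$, and $V_i\le1$.

Substituting (5) and $\lambda x_{ij}-z_{ij}=(\lambda-1)x_{ij}+\delta Hs_{ij}$ into the definitions yields

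$$\frac{g_i-c_i}{\delta HP}=\sum_jw_j\big(s_{ij}-u_{ij}S_j\big)-d_i+o(1),\qquad\delta\,\theta_{ij}=\frac1{u_{ij}}+o(1). \tag{6}$$

We call the first quantity the *scaled slack*. Recall that a best response with positive slack keeps everything, and one with negative slack sells everything.

### 5.2 Relays and Switches

A *relay* compares the sales of other agents with a parameter $\tau\in[-1,1]$. She has $d_i=-\tau$ and holds:

- an *output* asset $o$ with size $u\in\{1/10,U\}$;
- a *reserve* asset with size $1-2\gamma$ and weight $10/\gamma$, which no other agent holds;
- a set $J$ of at most two *input* assets, each with size $1-\gamma$.

The *pressure* on the relay is

$$\pi=uW_o+(1-\gamma)\sum_{j\in J}W_j\le6.$$

**Lemma 5.** *For small $\delta$, every best response of a relay keeps all her inputs. If $\pi\le\tau-\gamma$, she sells nothing. If $\pi\ge\tau+u(1-u)+\gamma$, she sells her whole output.*

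*Proof.* By (6) and Corollary 1, she sells the reserve only after exhausting the output, and an input only after exhausting both. Her scaled slack is

$$(1-u)s_o+20s_{\rm res}+\gamma\sum_{j\in J}s_j+\tau-\pi+o(1).$$

If she sold part of an input, this would be at least $20(1-2\gamma)-7-o(1)>0$. That is impossible for a best response with sales.

If $\pi\le\tau-\gamma$, keeping everything is compliant and hence is her unique best response.

Finally, let $\pi\ge\tau+u(1-u)+\gamma$, and suppose that she keeps part of the output. Then she sells no other asset, and her scaled slack is at most $-\gamma+o(1)<0$. This is impossible for a non-zero best response. ∎

A *switch* holds two assets $A$ and $B$, both with size $\rho$, and has $d_i=\rho/2$. Her holding of $A$ is the exception announced above:

$$x_A=\delta H\rho\Big(1+\delta\,\frac{k-1}{20}\Big),\qquad x_B=\delta H\rho.$$

This perturbation does not affect (6). The only other holder of $A$ will be a relay with output $A$ of size $1/10$.

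**Lemma 6.** *For small $\delta$, every best response of a switch to $W_B=0$ has the following properties.*

*(a) If the relay keeps all of $A$, then $s_B>\rho/2$.*

*(b) If the relay sells all of $A$, then $s_B=0$.*

*(c) If $k>2$, then $s_B=0$ or $s_B>\rho/2$, whatever the relay does.*

*Proof.* We have $0\le W_A\le1/10+o(1)$, and the scaled slack is

$$(1-\rho)(s_A+s_B)-\rho\,(W_A+\tfrac12)+o(1).$$

It is negative if she sells nothing and positive if she sells everything. So it vanishes at a best response, which gives

$$\rho/2<s_A+s_B<0.7\rho. \tag{7}$$

In particular, she exhausts neither asset. By (5), her indices satisfy

$$\rho\,\theta_A=\rho+\tfrac1\delta+(k-1)S_A-s_A-\tfrac{k-1}{20}+o(1),$$

$$\rho\,\theta_B=\rho+\tfrac1\delta+(k-1)S_B-s_B+o(1).$$

Therefore

$$\rho(\theta_A-\theta_B)=(k-2)(s_A-s_B)+(k-1)\big(W_A-\tfrac1{20}\big)+o(1).$$

The first term has absolute value at most $(k-1)/100$. If $W_A=0$, then $\theta_B>\theta_A$. Corollary 1 gives $s_A=0$, and (7) proves (a). If $W_A=1/10+o(1)$, then $\theta_A>\theta_B$, which proves (b).

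For (c), suppose that $s_A,s_B>0$. By (7), the strategy is interior. Use the two prices $q_j=p(Z_j)$ as its coordinates. Then $V_i$ is linear, and $g_i$ is separable with

$$\frac{\partial g_i}{\partial q_j}=\lambda x_j-z_j-h(Z_j).$$

This expression has derivative $\kappa(Z_j)-2>0$ in $z_j$, so $g_i$ is strictly convex in the prices. A small move in one of the two directions along the level line of $V_i$ therefore strictly increases $g_i$. The result is a best response that has positive slack and sells something, a contradiction. So $s_A=0$ or $s_B=0$, and (7) proves (c). ∎

From now on, $\delta$ is a fixed constant for which all these statements hold. It depends only on $p$.

### 5.3 Gates

We introduce one asset for each node $v$. One relay, its *producer*, holds it as an output of size $U$. The relays that hold it as an input are its *readers*. The gates are built as follows.

- A PURIFY gate consists of two relays that both read the input. They have $\tau=1/4$ and $\tau=3/4$, and each produces one output.
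- A NOR gate has two assets $A$ and $B$ of its own and three agents. The *first relay* reads the gate's inputs and has output $A$ of size $1/10$ and $\tau=1/2$. A switch holds $A$ and $B$. The *last relay* has input $B$ and $\tau=\gamma$, and she produces the gate's output.

For the circuits in Facts 1 and 2, each node has at most two readers, as required. Since all numbers come from a finite list, the construction takes polynomial time and admits a polynomially bounded $K$.

Let $\sigma_v$ be the scaled sale of asset $v$ by its producer. We give $v$ the value 0 if $\sigma_v\le1/20$, the value 1 if $\sigma_v\ge9/10$, and the value $\bot$ otherwise. The value is *sharp* if the producer sells none or all of $v$.

**Lemma 7.** *Suppose that the agents of a gate play best responses and that no reader sells any of the gate's input or output nodes. Then the gate's rule holds, and every value in $\{0,1\}$ that it requires is sharp. If $k>2$, the output of a NOR gate is sharp for all inputs.*

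*Proof.* By Lemma 5, a producer keeps her output if $\pi\le\tau-\gamma$ and sells all of it if $\pi\ge\tau+4\gamma$. Recall that $\gamma\le1/200$.

In a PURIFY gate with input $v$, both relays face $\pi=(1-\gamma)\sigma_v$. If $v$ has value 0, then $\pi\le0.05$ and both keep their outputs. If $v$ has value 1, then $\pi\ge0.89$ and both sell them. In general, the first sells her whole output if $\pi\ge1/2$, and the second keeps hers if $\pi\le1/2$.

In a NOR gate, the last relay keeps $B$, so Lemma 6 applies to the switch. Let $s_B$ be the switch's sale of $B$. The last relay faces $\pi=(1-\gamma)s_B$. She sells nothing if $s_B=0$, and she sells her whole output if $s_B>\rho/2=10\gamma$.

If all inputs are 0, the first relay faces $\pi\le0.12$ and keeps $A$. By Lemma 6(a), the output is a sharp 1. If some input is 1, she faces $\pi\ge0.89$ and sells all of $A$. By Lemma 6(b), the output is a sharp 0. The final claim follows from Lemma 6(c). ∎

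Next we pass from exact to approximate best responses.

**Lemma 8.** *There is an $\varepsilon>0$, depending only on $p$, such that the node values of every $\varepsilon$-approximate equilibrium form a solution of the circuit. If $k>2$, no output of a NOR gate has value $\bot$.*

*Proof.* The equity and slack of an agent depend only on her type, her own sales, and the totals $W$ in her assets. Take a sequence of $\varepsilon_\nu$-approximate equilibria, possibly for different circuits, with $\varepsilon_\nu\to0$. In each, pick an agent of one fixed type, and suppose that her strategy and her totals converge to $z_i$ and $W$. We claim that $z_i$ is a best response to $W$.

If she is illiquid infinitely often, then $z_i=0$ and $g_i(0,W)\le c_i$. By (1), no other strategy is compliant, and the claim holds.

Otherwise, $z_i$ is compliant by Condition 2 of Definition 2. Let $z_i'\ne0$ be compliant against $W$. For $\eta\in(0,1)$, the strategy $(1-\eta)z_i'$ has positive slack by (1), so it is compliant for all large $\nu$. Condition 1 gives $e_i(z_i,W)\ge e_i((1-\eta)z_i',W)$. Letting $\eta\to0$ shows that $z_i'$ is no better than $z_i$. Nor is the strategy $0$, and the claim follows.

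Now suppose that the lemma fails along such a sequence, and pick an offending gate for each $\nu$. Pass to a subsequence on which the kind of gate, the values of its nodes, and the types of their producers and readers are constant. By compactness, we may also assume that the strategies and totals of these agents and of the gate's agents converge.

In the limit, all these agents play best responses. By Lemma 5, the readers keep their inputs. The input values 0 and 1 are defined by closed conditions, so they persist in the limit. By Lemma 7, the required output values are sharp in the limit. They are therefore also attained for all large $\nu$, a contradiction. ∎

**Lemma 9.** *Every $\{0,1\}$-valued solution of a circuit of NOR gates arises from an exact equilibrium.*

*Proof.* We first prescribe the relays' sales of all assets except their reserves. Every relay keeps her inputs. If a gate's output is 1, its first relay keeps $A$ and its last relay sells her whole output. If the output is 0, the first relay sells all of $A$ and the last relay keeps her output.

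Let each switch choose a best response to these sales. Then let each relay choose a best response to the resulting totals. By Lemmas 5 and 6 and the pressure bounds in the proof of Lemma 7, each relay's choice agrees with the prescribed sales. Her sale of the reserve affects no one else. So the profile is an equilibrium. ∎

### 5.4 Consequences

**Theorem 6.** *If $\kappa^*>1$, then for some constant $\varepsilon>0$ it is PPAD-hard to compute an $\varepsilon$-approximate equilibrium in $\mathcal G(p)$. If $\kappa^*>2$, it is also NP-hard to distinguish games that have an equilibrium from games that have no $\varepsilon$-approximate equilibrium.*

*Proof.* The first claim follows from Fact 1 and Lemma 8. For the second, take the NOR circuit of a digraph from Fact 2. A kernel gives an equilibrium by Lemma 9. Conversely, since $k>2$, an $\varepsilon$-approximate equilibrium gives a kernel by Lemma 8. ∎

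In particular, a directed triangle yields a game without an equilibrium whenever $\kappa^*>2$.

The gates also show that the structural conclusions of Theorem 2 need log-concavity. A *bailout* reduces the liabilities of one agent. It *backfires* if the games before and after both have equilibria, and some agent is strictly worse off in every equilibrium afterwards than in every equilibrium before.

**Corollary 2.** *For $p$ as in Theorem 1, the following are equivalent.*

1. *The function $p$ is log-concave on $(0,1)$.*
2. *In every game in $\mathcal G(p)$, the equilibria form a non-empty complete lattice under the price order.*
3. *Every game in $\mathcal G(p)$ has an equilibrium that all agents weakly prefer to every other equilibrium.*
4. *No bailout in a game in $\mathcal G(p)$ backfires.*

*Proof.* By Theorem 2, statement 1 implies 2 and 4. Statement 2 implies 3, because equity is monotonic in prices. Now let $\kappa^*>1$. We refute 3 and 4.

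Take two nodes, each the negation of the other. By Lemma 9, both $(0,1)$ and $(1,0)$ arise from equilibria. In these equilibria, none of the assets of the producer of the 0-node is sold, so she attains her largest possible equity. An equilibrium that is best for both producers would therefore give both nodes the value 0. This contradicts Lemma 8, so 3 fails.

Next take a single NOR gate without inputs, but give its first relay $\tau=-1$. In every equilibrium, she sells all of $A$, the switch keeps $B$, and none of the last relay's assets is sold. Raising $\tau$ to $1/2$ is a bailout of the first relay. Afterwards, the last relay sells her whole output in every equilibrium, so her equity is strictly smaller. Both games have equilibria by the construction in Lemma 9. Hence 4 fails. ∎

*Proof of Theorem 1.* Part 1 follows from Theorems 2 and 5. Part 2 follows from Theorem 4, Corollary 2, Proposition 1, and Theorem 6. Part 3 is contained in Theorem 6. ∎

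## 6 Discussion and Conclusions

In regular games with post-sale prices, the lattice structure of fire sales survives the free choice of what to sell exactly when price impact is log-concave. A regulator then has a best equilibrium to aim for, and reducing liabilities can only improve it. Any departure from log-concavity allows games in which agents disagree about the best equilibrium, bailouts backfire, and equilibria are hard to find. So replacing square-root impact by linear impact in a model can change its qualitative behavior.

The lower bounds are worst-case statements. They use a large leverage cap and a small error, both constants that depend on $p$. It would be useful to quantify how much non-log-concavity a market with a given cap can tolerate.

Two further questions remain open. The algorithm of Theorem 5 finds some approximate equilibrium, which need not be close to the maximal one, and we do not know whether its running time can be made polynomial in $\log(1/\varepsilon)$. We also have not treated $\alpha<1$, where sellers escape part of their price impact and may run on the market.

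## References

[1] R. Amir. Cournot oligopoly and the theory of supermodular games. *Games and Economic Behavior* 15, 1996.

[2] T. Banerjee and Z. Feinstein. Price mediated contagion through capital ratio requirements with VWAP liquidation prices. *European Journal of Operational Research* 295, 2021.

[3] N. Bertschinger, M. Hoefer, S. Krogmann, P. Lenzner, S. Schuldenzucker, and L. Wilhelmi. Equilibria and convergence in fire sale games. arXiv:2206.14429, 2022.

[4] L. Besting, M. Hoefer, and L. Huth. Computing Tarski fixed points in financial networks. arXiv:2602.16387, 2026.

[5] Y. Braouezec and K. Kiani. A generalized Nash equilibrium problem arising in banking regulation: An existence result with Tarski's theorem. *Operations Research Letters* 51, 2023.

[6] Y. Braouezec and L. Wagalath. Strategic fire-sales and price-mediated contagion in the banking system. *European Journal of Operational Research* 274, 2019.

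[7] A. Caplin and B. Nalebuff. Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59, 1991.

[8] X. Chen, D. Paparas, and M. Yannakakis. The complexity of non-monotone markets. *Journal of the ACM* 64, 2017.

[9] R. Cont and E. Schaanning. Fire sales, indirect contagion and systemic stress testing. Norges Bank Working Paper, 2017.

[10] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[11] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39, 2010.

[12] Z. Feinstein. Financial contagion and asset liquidation strategies. *Operations Research Letters* 45, 2017.

[13] Z. Feinstein and F. El-Masri. The effects of leverage requirements and fire sales on financial contagion via asset liquidation strategies in financial networks. *Statistics & Risk Modeling* 34, 2017.

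[14] A. S. Fraenkel. Planar kernel and Grundy with $d\le3$, $d_{\rm out}\le2$, $d_{\rm in}\le2$ are NP-complete. *Discrete Applied Mathematics* 3, 1981.

[15] M. Hajiaghayi and M. Mahdavi. Sharp complexity thresholds for network Cournot competition. arXiv:2611.24931, 2026.

[16] A. S. Kelso and V. P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica* 50, 1982.

[17] W. Novshek. On the existence of Cournot equilibrium. *Review of Economic Studies* 52, 1985.

[18] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences* 48, 1994.

[19] S. Schuldenzucker, S. Seuken, and S. Battiston. Finding clearing payments in financial networks with credit default swaps is PPAD-complete. *ITCS*, 2017.

[20] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5, 1955.
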